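# The Limits of Policy Evaluation Across Multiple Experiments with Black-Box Nuisances

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-stage policy can be evaluated in a target population by chaining experiments run in other populations. Existing estimators combine fitted density ratios with fitted outcome regressions. We determine the best accuracy, and every form of multiple robustness, that such fits allow when they are fixed and only bounds on their errors are assumed. Fix the numbers of stages and datasets. For all sample sizes and all stage-specific error bounds, which may include violations of the assumed invariances, the minimax error is, up to constants, the length of a shortest path in an explicit graph. When the bounds are unknown, one estimator can meet a collection of guarantees, up to constants, if and only if the collection passes a pairwise shortest-path test. The lower bounds hold around any compatible, nondegenerate fits with continuous covariates at each stage, in the model that leaves dependence on the history unrestricted. With one experiment per stage, products of errors from adjacent stages cannot in general be removed by any estimator. Double machine learning can then be polynomially suboptimal, but it is rate-optimal among multiply robust estimators at every error profile.

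## 1 Introduction

The stages of a treatment strategy are often studied separately, in populations that differ from the one where the strategy will be used. Transportability theory describes when these studies identify its value [2, 3]. Jung and Bellot [1] took the next step. For $m$ stages and one experiment per stage, they gave a double machine learning (DML) estimator [4] built from $m$ density ratios and $m$ nested regressions.

An upper bound for one estimator leaves the main design questions open. Could the same fits support a more accurate estimate? Which experiments and fits should be used when their quality differs? Which failures can one estimator survive without knowing that they have occurred?

The structure-agnostic framework [5] makes these questions precise by assuming only error bounds for given fits. For linear functionals of a single regression, including under covariate shift, DML is known to be optimal in this framework [6]. To our knowledge, no matching theory exists for nested regressions. We develop one, and the answer is different. The results below hold up to constants, and their lower bounds require regular fits (Def. 3).

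1. **Sec. 3:** For two experiments we find the minimax rate (Thm. 1). Root-$n$ estimation can be impossible even though both same-stage error products are $o(n^{-1/2})$.

2. **Secs. 4.1–4.2:** For any fixed collection of experiments, the minimax rate is a shortest-path length (Thm. 2). We then characterize all guarantees attainable without knowing the errors (Thm. 3). This covers robustness to wrong fits and to wrong invariance assumptions.

3. **Sec. 4.3:** In the design of [1], DML is optimal among multiply robust estimators at every error profile (Thm. 4). The minimax formula for that design also holds for the longitudinal g-formula in a single cohort (Thm. 5).

Related work is in Appendix A and all proofs are in Appendix B.

### 1.1 Preliminaries

The variables, in temporal order, are $W_0,X_1,W_1,\dots,X_m,W_m$. They take values in standard Borel spaces. Here $W_0$ contains the baseline covariates, the $X_j$ are treatments, and $W_m=Y\in[0,1]$. Put $V_j=(W_j,X_{j+1})$ for $j<m$, $V_m=Y$, and $H_j=(V_0,\dots,V_{j-1})$.

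*Mechanism $j$* is the conditional law $K_j$ of $V_j$ given $H_j$ in the target, with treatments drawn from a known policy $\pi$. Expectations $\mathbb E$ and $L_2$ norms $\|\cdot\|$ refer to this target law. The policy value and the nested regressions are
$$\psi=\mathbb E[Y],\qquad \mu_j=\mathbb E[Y\mid H_j]\quad(1\le j\le m+1).$$

There are $M$ independent datasets. Dataset $d$ has $n_d$ i.i.d. copies of $H_{T_d}$, where $1\le T_d\le m+1$, generated by mechanisms $K_j^d$. Its sample mean is $\mathbb E_{\mathcal D^d}$. We assume that the ratios
$$r_{d,j}=\frac{dK_j}{dK^d_j},\qquad \omega_{d,j}=\prod_{i<j}r_{d,i}$$
exist. A *model* is a choice of all these mechanisms. Every model is generated by structural causal models with independent noises. The upper bounds apply to any causal models that induce the mechanisms, with or without hidden confounders.

Constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $m$, $M$ and the bounds $\kappa,\tau$ below, unless stated otherwise.

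## 2 Policy Evaluation with Black-Box Nuisances

We are given fits $\hat r_{d,j}\in[0,\kappa]$, with $\kappa\ge1$, and $\hat\mu_j\in[0,1]$. They are treated as fixed, as they are after conditioning on a training fold. Set $\hat\omega_{d,j}=\prod_{i<j}\hat r_{d,i}$, $\hat\mu_0=0$ and $\hat\mu_{m+1}=Y$. Write $\check\mu_j$ for the average of $\hat\mu_j$ over $X_j\sim\pi$, with $\check\mu_{m+1}=Y$.

**Definition 1 (Error profile).** A profile $\varepsilon$ consists of numbers $a_{d,j}\in[0,1]$ for $0\le j<T_d$ and $b_j\in[0,1]$ for $1\le j\le m$. Put $b_0=b_{m+1}=0$. The class $\mathcal P(\varepsilon)$ contains all models for which
$$\hat r_{d,j}=(1+\xi_{d,j})\,r_{d,j},\quad |\xi_{d,j}|\le\kappa,\quad \|\xi_{d,j}\|\le a_{d,j},\qquad \|\hat\mu_j-\mu_j\|\le b_j .$$

Under two-sided overlap, these relative errors are equivalent to ordinary $L_2$ errors. The number $a_{d,j}$ covers three situations:

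- If $W_j$ has an invariant conditional law and the treatment rule is known, then $r_{d,j}$ is known and $a_{d,j}=0$.
- If the mechanism differs across domains, $a_{d,j}$ bounds the error of the learned correction.
- If invariance is assumed but doubtful, $a_{d,j}$ bounds its violation.

**Definition 2 (Attainable error).** An estimator has *error at most $r$ under $\varepsilon$* if $\Pr(|\hat\psi-\psi|>r)\le1/4$ in every model in $\mathcal P(\varepsilon)$. The minimax error $R(\varepsilon)$ is the infimum of such $r$ over estimators. For a family $\mathcal E$ of profiles, a function $\Phi:\mathcal E\to[0,\infty)$ is *attainable* if a single estimator has error at most $\Phi(\varepsilon)$ under every $\varepsilon\in\mathcal E$.

Lower bounds need a nondegeneracy condition. For example, if all variables took only a few values, the mechanisms could be estimated without using the fits.

**Definition 3 (Regular fits).** The fits are *regular* if two requirements hold. First, they are exact, at every history, for some reference model $(\bar K_j,\bar K_j^d)$. Second, there are functions $t_j$ and $U_j$ of $(H_j,W_j)$ such that, at every history:

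1. $|t_j|\le\tau$, the mean of $t_j$ is zero under $\bar K_j$ and every $\bar K^d_j$, and $\bar K_j[t_j\check\mu_{j+1}]=1$.
2. For $j<m$, under each of these kernels, $U_j$ is uniform on $[0,1)$ and independent of $(t_j,\check\mu_{j+1})$.

Condition 1 says that each mechanism can move the policy value. Condition 2 says that each stage has continuous variation beyond its fitted value.

To check the conditions, suppose the reference source laws of $W_j$ have densities relative to the reference target law. Given $H_j$, regress $\check\mu_{j+1}$ on a constant and these densities under $\bar K_j$. If the residual is bounded and its conditional variance is bounded away from zero, dividing it by that variance gives $t_j$. If $W_j$ is atomless given $H_j$, $\check\mu_{j+1}$ and the densities, its conditional probability integral transform gives $U_j$.

**Example 1 (Staged design).** In the design of [1], dataset $0$ samples the target's baseline covariates, and dataset $i\in\{1,\dots,m\}$ shares the target's conditional law of $W_i$. Discard the variables after $W_i$, whose mechanisms are unrestricted, and redraw $X_{i+1}$ from $\pi$ when $i<m$. Then $T_i=i+1$ and $r_{i,i}=\hat r_{i,i}=1$. We take
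$$n_i=n,\qquad a_{i,i}=0,\qquad a_{i,j}=a_i\quad(j<i),$$
and write $a_0=0$, $\omega_i=\omega_{i,i}$ and $\hat\omega_i=\hat\omega_{i,i}$. The estimator of [1] is
$$\hat\psi_{\rm DML}=\mathbb E_{\mathcal D^0}[\check\mu_1]+\sum_{i=1}^m\mathbb E_{\mathcal D^i}\big[\hat\omega_i(\check\mu_{i+1}-\hat\mu_i)\big].$$
Its usual competitors are outcome modelling (OM), $\mathbb E_{\mathcal D^0}[\check\mu_1]$, and probability weighting (PW), $\mathbb E_{\mathcal D^m}[\hat\omega_mY]$. ∎

## 3 Two Experiments

The difference from the single-stage theory already appears at $m=2$.

**Theorem 1 (Minimax error for two experiments).** *In the staged design with $m=2$ and regular fits,*
$$R(\varepsilon)\asymp n^{-1/2}+\min\{\,b_1,\ \ a_2,\ \ a_1b_1+a_1b_2+a_2b_2\,\}.$$
*The three terms in the minimum are attained by OM, PW and DML, respectively.*

**Example 2 (Same-stage products are insufficient).** Let $a_1=b_2=n^{-1/8}$ and $a_2=b_1=n^{-2/5}$. All four fits are consistent, and $a_1b_1+a_2b_2=o(n^{-1/2})$. Nevertheless, $R\asymp n^{-2/5}$. The worst-case error of DML is larger still, of order $n^{-1/4}$, by Thm. 4 below. ∎

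The error expansions in [1] display only same-stage products. Their proof measures $\hat\mu_i$ against the regression of the *fitted* next-stage function, and the expansions should be read that way. When errors are measured against the true $\mu_i$, cross products enter the DML bound, as in [7]. Example 2 shows that no other estimator can restore the same-stage bound.

## 4 Multiple Experiments

### 4.1 Minimax error

Put $u_j=\mathbb E[\hat\mu_j]$, so that $u_0=0$ and $u_{m+1}=\psi$. Each dataset measures some of the differences $u_k-u_j$. The following graph records how accurately it does so.

**Definition 4 (Evidence graph).** The evidence graph is an undirected multigraph on $\{0,\dots,m+1\}$. Each edge $f$ has a statistic $Z_f$ and a length $\ell_\varepsilon(f)$.

1. **Data edges.** For each $d$ and $0\le j<k\le T_d$, the edge $(d,j,k)$ joins $j$ and $k$, with
$$Z_f=\mathbb E_{\mathcal D^d}[\hat\omega_{d,k}\hat\mu_k-\hat\omega_{d,j}\hat\mu_j],$$
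$$\ell_\varepsilon(f)=\Big(\sum_{i<j}a_{d,i}\Big)(b_j+b_k)+\sum_{j\le i<k}a_{d,i}+n_d^{-1/2}.$$
2. **Model edges.** For $1\le k\le m$, an edge joins $k$ and $m+1$, with $Z_f=0$ and $\ell_\varepsilon(f)=b_k$.

Let $L(\varepsilon)$ be the distance from $0$ to $m+1$. Let $L(\varepsilon,\varepsilon')$ be that distance for the lengths $\ell_\varepsilon+\ell_{\varepsilon'}$.

Ratio errors before an edge enter its length only through products. Ratio errors along the edge enter at first order. Regressions strictly between its endpoints do not enter at all.

**Definition 5 (Path estimator).** Given a simple path from $0$ to $m+1$, add $Z_f$ for each edge traversed upward and subtract $Z_f$ for each edge traversed downward.

**Theorem 2 (Minimax error for multiple experiments).** *For any fits, the estimator along a shortest path has error at most $CL(\varepsilon)$ under $\varepsilon$. For regular fits, every profile and all sample sizes,*
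$$cL(\varepsilon)\le R(\varepsilon)\le CL(\varepsilon).$$

Thus choosing which experiments and fits to use is a shortest-path computation. No other use of the data improves the rate.

### 4.2 Multiple robustness

The shortest path depends on the profile, which is rarely known. Our main theorem describes everything that can be achieved without knowing it.

**Theorem 3 (All attainable guarantees).** *Let $\mathcal E$ be any nonempty family of profiles, and let $\Phi:\mathcal E\to[0,\infty)$.*

1. *For any fits, $\Phi$ is attainable if*
$$\Phi(\varepsilon)+\Phi(\varepsilon')\ge C\,L(\varepsilon,\varepsilon')\quad\text{for all }\varepsilon,\varepsilon'\in\mathcal E.$$
2. *For regular fits, $\Phi$ is attainable only if*
$$\Phi(\varepsilon)+\Phi(\varepsilon')\ge c\,L(\varepsilon,\varepsilon')\quad\text{for all }\varepsilon,\varepsilon'\in\mathcal E.$$

*The second statement remains true if all treatment rules are known and all error bounds hold in the supremum norm.*

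The estimator is given in Eq. (3). Classical multiple robustness concerns *patterns*: profiles with entries in $\{0,1\}$, so that each fit or invariance is either exact or unreliable. Call an edge *unbiased* under a pattern if its length, apart from the sampling term, is zero.

**Corollary 1 (Robustness patterns).** *Suppose the fits are regular and $n_d=n$. If every two patterns in a family share an unbiased path from $0$ to $m+1$, one estimator has error $O(n^{-1/2})$ under all of them. Otherwise, for every $n$, no estimator has error less than a fixed positive constant under all of them.*

For example, take $m=1$, a target covariate sample, and several experiments sharing the outcome mechanism. One estimator can be root-$n$ consistent whenever the regression is exact or a strict majority of the weights are exact. With an even number of experiments, "a strict majority" cannot be weakened to "half".

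**Corollary 2 (Unreliable datasets).** *Suppose the fits are regular and fix $\varepsilon$. For an unknown set of at most $q$ datasets, replace all the bounds $a_{d,j}$ by $1$. The minimax error over these possibilities has order*
$$\min\Big\{1,\ \max_{|F|\le2q}L_{-F}(\varepsilon)\Big\},$$
*where $L_{-F}$ is the distance from $0$ to $m+1$ after deleting the edges of the datasets in $F$.*

### 4.3 One experiment per stage

In the staged design, let $\varepsilon^{(i)}$, for $0\le i\le m$, be the pattern with $a_j=0$ for $j\le i$, $b_j=0$ for $j>i$, and all other $a_j,b_j$ equal to $1$. Call an estimator *multiply robust with constant $B$* if its error is at most $Bn^{-1/2}$ under each of these $m+1$ patterns.

**Theorem 4 (Optimality of DML).** *Consider the staged design with regular fits.*

1. *The minimax error satisfies*
$$R(\varepsilon)\asymp n^{-1/2}+\min_{\substack{0\le j\le m\\1\le k\le m+1}}\Big\{a_j+\sum_{j<i<k}a_i(b_i+b_{i+1})+b_k\Big\}.\tag{1}$$
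2. *Put $G(\varepsilon)=n^{-1/2}+\sum_{i=1}^m a_i(b_i+b_{i+1})$. DML has error at most $CG(\varepsilon)$ under every $\varepsilon$, and hence is multiply robust. If any estimator that is multiply robust with constant $B$ has error at most $r$ under $\varepsilon$, then $r\ge cG(\varepsilon)/(1+B)$.*

*Both statements also hold if the bounds on the individual ratios $\hat r_{i,j}$, $j<i$, are replaced by the single requirement $\hat\omega_i=(1+\xi_i)\omega_i$ with $\|\xi_i\|\le a_i$.*

The optimal estimator weights through stage $j$, applies DML corrections between $j$ and $k$, and trusts the regression at $k$. For $m\ge3$ this hybrid can have a better guarantee than all three standard estimators. For instance, take $m=3$, $a_1=b_1=n^{-1/4}$, $b_2=n^{-1/2}$, and all other errors $n^{-1/8}$. The choice $(j,k)=(0,2)$ gives $n^{-1/2}$, whereas the OM, PW and DML paths have length at least $n^{-1/4}$. Part 2 shows that any rate improvement over DML requires giving up multiple robustness.

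Finally, consider one observational cohort of $n$ trajectories from the target population, with sequential ignorability and a deterministic policy $\pi$. Let $p_i$ be the conditional probability of following $\pi$ at stage $i$, and put
$$\omega_i=\frac{\mathbb 1\{\pi\text{ is followed through stage }i\}}{p_1\cdots p_i}.$$
These are the recursive Riesz representers of [7].

**Theorem 5 (Longitudinal g-formula).** *In this cohort model, suppose that $\hat\omega_i=(1+\xi_i)\omega_i\le\kappa$, $\|\xi_i\|\le a_i$ and $\|\hat\mu_i-\mu_i\|\le b_i$. Suppose the fits are exact for a reference cohort with $1/\kappa\le\bar p_i\le1-1/\kappa$, whose target mechanisms satisfy conditions 1–2 of Def. 3. Then the minimax error has the order in (1).*

## 5 Conclusion

For regular black-box fits, the evidence graph determines both the best rate of policy evaluation and all attainable forms of robustness. Its shortest path gives the rate at a known profile. Its shortest paths for pairs of profiles determine what is possible when the profile is unknown.

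Three restrictions delimit these results. The constants can grow exponentially with $m$, so the rates concern a fixed number of stages. The lower bounds allow each mechanism to depend on its whole history, and further structural knowledge could permit faster rates. Finally, we take the fits as given and do not study how to learn them.

# Supplement

## A Related Work

**Sequential estimators.** The edge statistics are built from familiar doubly robust corrections for longitudinal data, data fusion and off-policy evaluation [1, 7–10]. Switching from importance weights to a fitted model partway through a trajectory appears in [11]. What is new here is that paths of these statistics exhaust the attainable rates.

For a single cohort, [12, 13] obtain consistency when, at each stage, either the regression or the individual propensity score is correct. This is compatible with Thm. 5, whose hypotheses concern cumulative weights.

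**Lower bounds.** The framework is due to [5], and the closest result is [6]. At $m=1$, Eq. (1) recovers its product rate $n^{-1/2}+a_1b_1$. The works [14, 15] study single-stage problems in which the learner receives function classes instead of fixed fits. The work [16] studies how to learn sequential ratios.

**Techniques.** Mixtures of randomly signed perturbations on fine partitions are classical [17, 18] and are also used in [5, 6]. Lemma 2 adds a way to carry such signs from one stage to the next. It changes each nested regression separately while keeping the averaged likelihood in an exact product form. Comparing pairs of parameter classes follows the between-class modulus of [19], and Eq. (3) adapts McShane's extension formula [20].

## B Proofs

### B.1 Upper bounds in Theorem 2 and Theorem 3

For an edge $f$ with endpoints $j<k$ and a vector $v$, write $\nabla_fv=v_k-v_j$.

**Lemma 1 (Edge errors).** *In every model in $\mathcal P(\varepsilon)$, with probability at least $3/4$,*
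$$|Z_f-\nabla_fu|\le C\ell_\varepsilon(f)\quad\text{for all edges }f.$$

*Proof.* For a model edge, $|u_{m+1}-u_k|=|\mathbb E[\mu_k-\hat\mu_k]|\le b_k$.

For the edge $(d,j,k)$, put $R_j=\prod_{i<j}(1+\xi_{d,i})$, so that $\hat\omega_{d,j}=R_j\omega_{d,j}$. Changing measure to the target shows that the mean of $Z_f-\nabla_fu$ is
$$\mathbb E[(R_k-R_j)\hat\mu_k]+\mathbb E[(R_j-1)(\hat\mu_k-\hat\mu_j)].\tag{2}$$
Telescoping gives $\|R_k-R_j\|\le(1+\kappa)^m\sum_{j\le i<k}a_{d,i}$, which bounds the first term.

The second term is zero for $j=0$. For $j\ge1$, the identity $\mathbb E[\mu_k\mid H_j]=\mu_j$ lets us replace $\hat\mu_k-\hat\mu_j$ by $(\hat\mu_k-\mu_k)-(\hat\mu_j-\mu_j)$. By Cauchy–Schwarz, its absolute value is at most $\|R_j-1\|(b_j+b_k)$.

Each summand in $Z_f$ is bounded by $\kappa^{m+1}$, and the number of edges is bounded in terms of $m$ and $M$. Chebyshev's inequality and a union bound finish the proof. ∎

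Summing along a shortest path proves the upper bound in Thm. 2.

For Thm. 3(1), use the constant of Lemma 1 and define
$$\hat\psi=\sup_{\varepsilon'\in\mathcal E}\ \sup_{v:\,v_0=0}\Big\{v_{m+1}-\Phi(\varepsilon')-\sum_f\big(|Z_f-\nabla_fv|-C\ell_{\varepsilon'}(f)\big)_+\Big\}.\tag{3}$$
This is measurable because it is a supremum of continuous functions of $Z$.

Let the true model belong to $\mathcal P(\varepsilon)$, and work on the event in Lemma 1. The choice $(\varepsilon',v)=(\varepsilon,u)$ gives $\hat\psi\ge\psi-\Phi(\varepsilon)$. For any choice $(\varepsilon',v)$, summing along a simple path attaining $L(\varepsilon,\varepsilon')$ gives
$$v_{m+1}-\psi\le CL(\varepsilon,\varepsilon')+\sum_f\big(|Z_f-\nabla_fv|-C\ell_{\varepsilon'}(f)\big)_+.$$
Since $CL(\varepsilon,\varepsilon')\le\Phi(\varepsilon)+\Phi(\varepsilon')$, we obtain $\hat\psi\le\psi+\Phi(\varepsilon)$. ∎

### B.2 Construction of indistinguishable models

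Assume regular fits. Let $\bar\psi$ and $\bar P^d$ be the reference policy value and data laws. Put $A_{d,j}=\sum_{i<j}a_{d,i}$.

Fix a small constant $\eta>0$. A *configuration* consists of real numbers $\gamma_j$ for $0\le j\le m+1$, $y_{d,j}$ for $0\le j\le T_d$, and $x_{d,j}$ for $0\le j<T_d$. It is *admissible for $\varepsilon$* if
$$|\gamma_0|\le\eta^2,\qquad |\gamma_j|\le\eta^2b_j\ \ (j\ge1),\qquad |y_{d,j}|\le\eta^2A_{d,j}b_j,\tag{4}$$
$$\big|x_{d,j}-(\gamma_j+y_{d,j})+(\gamma_{j+1}+y_{d,j+1})\big|\le\eta^2a_{d,j}.\tag{5}$$
Here $\gamma_j$ will be a constant shift in a regression, $y_{d,j}$ a product of hidden errors, and $x_{d,j}$ the change visible in the data.

For small $\eta$, we have $1+x_{d,j}t_j\ge1/2$. By Def. 3,
$$dQ_x^d=\prod_{j<T_d}(1+x_{d,j}t_j)\,d\bar P^d$$
is a probability law. Put $Q_x=\bigotimes_d(Q_x^d)^{\otimes n_d}$.

**Lemma 2 (Hidden perturbations).** *For a sufficiently small constant $\eta$, the following holds. Given a configuration admissible for $\varepsilon$ and any $\zeta>0$, there is a finite family of models in $\mathcal P(\varepsilon)$ such that:*

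- *every model has policy value $\bar\psi+\gamma_0$;*
- *the uniform mixture of their sample laws is within $\zeta$ of $Q_x$ in total variation;*
- *every model has the reference treatment rules and satisfies the error bounds pointwise.*

*Proof.* **Step 1: signs.** Fix an integer $N$. For $1\le j\le m$, let $I_j=\lfloor NU_{j-1}\rfloor$. Code the first $M$ binary digits of $NU_{j-1}-I_j$ as signs $\sigma_j^d$, one for each dataset. A *key* is an array of signs $s^d_{j,I}$, with $0\le I<N$. Define
$$\Lambda_j^d=s^d_{j,I_j}\,\sigma_j^d,\qquad \Lambda_0^d=\Lambda_{m+1}^d=0.$$
Fix a key. For $j<m$, the vector $\Lambda_{j+1}$ is a function of $(H_j,W_j)$. Under each reference kernel for mechanism $j$, it is uniform on $\{\pm1\}^M$ and independent of $(t_j,\check\mu_{j+1})$.

**Step 2: mechanisms.** Put $\rho=1/(4M)$ and define
$$\alpha_{d,0}=0,\qquad \alpha_{d,j+1}=\rho\alpha_{d,j}+\eta a_{d,j},\qquad \beta_{d,j}=y_{d,j}/\alpha_{d,j},$$
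with $0/0=0$. Since $\alpha_{d,j}\ge\eta\rho^mA_{d,j}$, Eq. (4) gives
$$\alpha_{d,j}\beta_{d,j}=y_{d,j},\qquad |\beta_{d,j}|\le\eta\rho^{-m}b_j.$$
Extend $\beta$ and $x$ by zero beyond their ranges.

Define $dK_j=k_j\,d\bar K_j$ and, for $j<T_d$, $dK_j^d=k_j^d\,d\bar K_j^d$, where
$$k_j=1+t_j\Big\{\gamma_j-\gamma_{j+1}+\sum_d(\beta_{d,j}-\rho\beta_{d,j+1})\Lambda_j^d\Big\}+\rho\sum_d(1+x_{d,j}t_j)\Lambda_j^d\Lambda_{j+1}^d,$$
$$k_j^d=k_j+z_{d,j}t_j+\eta a_{d,j}(1+x_{d,j}t_j)\Lambda_{j+1}^d,$$
$$z_{d,j}=x_{d,j}-(\gamma_j-\gamma_{j+1})-\alpha_{d,j}(\beta_{d,j}-\rho\beta_{d,j+1}).$$
By Step 1 and Def. 3, each density integrates to one. For small $\eta$, we have $1/2\le k_j\le3/2$. Moreover,
$$\alpha_{d,j}(\beta_{d,j}-\rho\beta_{d,j+1})=y_{d,j}-y_{d,j+1}+\eta a_{d,j}\beta_{d,j+1},$$
so (5) implies $|z_{d,j}|\le C\eta^2a_{d,j}$. Hence $|k_j^d-k_j|\le C\eta a_{d,j}$. For small $\eta$, all densities are therefore positive and
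$$|\xi_{d,j}|=|k_j^d/k_j-1|\le a_{d,j}/2.$$
The densities do not depend on $X_{j+1}$, so they preserve the treatment rules.

**Step 3: regressions.** We claim that, for $1\le j\le m+1$,
$$\mu_j=\hat\mu_j+\delta_j,\qquad \delta_j=\gamma_j+\sum_d\beta_{d,j}\Lambda_j^d.\tag{6}$$
At $j=m+1$ this holds because $b_{m+1}=0$. For $1\le j\le m$, Step 1 and Def. 3 give
$$\bar K_j[k_j\hat\mu_{j+1}]=\hat\mu_j+\gamma_j-\gamma_{j+1}+\sum_d(\beta_{d,j}-\rho\beta_{d,j+1})\Lambda_j^d,$$
$$\bar K_j[k_j\delta_{j+1}]=\gamma_{j+1}+\rho\sum_d\beta_{d,j+1}\Lambda_j^d.$$
Adding these equations proves (6) by backward induction. The same computation at $j=0$, with $\bar\psi$ in place of $\hat\mu_0$, gives $\psi=\bar\psi+\gamma_0$. Also $|\delta_j|\le C\eta b_j\le b_j$. Thus every key gives a model in $\mathcal P(\varepsilon)$.

**Step 4: one observation.** Fix an observation from dataset $d$ and draw the key uniformly. The $t_j$ are now fixed, and $\Lambda_1,\dots,\Lambda_m$, as far as they are observed, are independent uniform sign vectors. Put $F_{d,j}=\prod_{i<j}k_i^d$. We claim that averaging $F_{d,j}$ over the signs preceding $\Lambda_j$ gives
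$$\prod_{i<j}(1+x_{d,i}t_i)\,\big(1+\alpha_{d,j}\Lambda_j^d\big).\tag{7}$$
This is immediate for $j=0$.

The density $k_j^d$ is affine in $\Lambda_j$. Averaging it against $1+\alpha_{d,j}\Lambda_j^d$ therefore replaces $\Lambda_j^d$ by $\alpha_{d,j}$ and every other coordinate of $\Lambda_j$ by zero. By the definition of $z_{d,j}$, the result is
$$1+x_{d,j}t_j+(\rho\alpha_{d,j}+\eta a_{d,j})(1+x_{d,j}t_j)\Lambda_{j+1}^d.$$
This equals $(1+x_{d,j}t_j)(1+\alpha_{d,j+1}\Lambda_{j+1}^d)$, which proves (7) by induction. Averaging the last sign gives
$$\mathbb E_{\rm key}[F_{d,j}]=\prod_{i<j}(1+x_{d,i}t_i)\qquad(j\le T_d).\tag{8}$$

**Step 5: the whole sample.** A *collision* occurs if two observations, from any datasets, have the same $I_j$ for some $j$. Without a collision, different observations use disjoint entries of the key. By (8), the mixture density then equals the density of $Q_x$.

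The total variation distance is consequently at most the collision probability under $Q_x$. Every observed $U_j$ is uniform under $Q_x$, so this probability is at most $m(\sum_dn_d)^2/N$. Take $N$ large. ∎

### B.3 Lower bounds in Theorem 2 and Theorem 3

Fix $\varepsilon,\varepsilon'$, and use primes for quantities belonging to $\varepsilon'$. Put $\lambda=L(\varepsilon,\varepsilon')/(m+1)$. An edge $(d,0,1)$ followed by a model edge shows that $0<\lambda\le3$.

Let $S$ be the set of vertices reachable from $0$ through edges with $\ell_\varepsilon+\ell_{\varepsilon'}<\lambda$. A simple path has at most $m+1$ edges, so $m+1\notin S$. Every edge leaving $S$ has summed length at least $\lambda$.

Set $\theta=\eta_1\lambda$, where $0<\eta_1\le\eta^2/(4(m+1))$ is a constant chosen below. We construct two admissible configurations. We repeatedly use the fact that a number of absolute value at most $p+p'$ can be written as $w-w'$ with $|w|\le p$ and $|w'|\le p'$.

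**Regression shifts.** Take $\gamma_0=\theta$ and $\gamma_0'=0$. For $j\in S\setminus\{0\}$, the model edge at $j$ leaves $S$, so $b_j+b_j'\ge\lambda$. We can therefore satisfy (4) with
$$\gamma_j-\gamma_j'=\theta\,\mathbb 1\{j\in S\}\qquad(0\le j\le m+1).$$

**Small datasets.** Call $d$ small if $n_d^{-1/2}\ge\lambda/8$. For such a dataset, take $y_{d,j}=y'_{d,j}=0$, $x_{d,j}=\gamma_j-\gamma_{j+1}$ and $x'_{d,j}=\gamma'_j-\gamma'_{j+1}$. These choices are admissible. They satisfy $|x_{d,j}-x'_{d,j}|\le\theta$, and $n_d\theta^2\le64\eta_1^2$.

**Large datasets.** For every other dataset, we will arrange that $x_{d,j}=x'_{d,j}$ for all $j$. Call mechanism $j$ *loose* if
$$a_{d,j}+a'_{d,j}\ge\frac{\lambda}{4(m+1)}.$$
Divide $\{0,\dots,T_d\}$ into intervals by cutting between $j$ and $j+1$ at each loose mechanism. Put $w_j=A_{d,j}b_j+A'_{d,j}b'_j$.

Suppose $j<k$ lie in the same interval $J$ and exactly one belongs to $S$. The edge $(d,j,k)$ has summed length at least $\lambda$. Its sampling terms total less than $\lambda/4$, as do its first-order terms. Since $A_{d,j}\le A_{d,k}$ and $A'_{d,j}\le A'_{d,k}$, it follows that
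$$w_j+w_k\ge\lambda/2.$$
So, if $J$ meets both $S$ and its complement, at least one of the following holds, and we make the corresponding choice:

- $w_j\ge\lambda/4$ throughout $J\cap S$. Choose $y_{d,j}-y'_{d,j}=-\theta$ on that set.
- $w_j\ge\lambda/4$ throughout $J\setminus S$. Choose $y_{d,j}-y'_{d,j}=\theta$ on that set.

If both hold, use only the first. These choices can satisfy (4) because $\theta\le\eta^2\lambda/4$. Set all remaining $y_{d,j}$ and $y'_{d,j}$ to zero.

The difference $(\gamma_j+y_{d,j})-(\gamma'_j+y'_{d,j})$ is now constant on each interval, with value $0$ or $\theta$. Condition (5) restricts $x_{d,j}$ and $x'_{d,j}$ to two ranges. Their centres agree unless $j$ is loose. If $j$ is loose, their centres differ by at most $\theta\le\eta^2(a_{d,j}+a'_{d,j})$, which is the sum of their radii. Hence the ranges always intersect, and we choose a common value.

**Testing.** Only small datasets contribute to the divergence between $Q_x$ and $Q_{x'}$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give
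$$\mathrm{KL}(Q_x\|Q_{x'})\le\sum_{d\ \mathrm{small}}2n_d(m+1)\tau^2\theta^2\le128M(m+1)\tau^2\eta_1^2.$$
Choose $\eta_1$ so that Pinsker's inequality gives total variation at most $1/8$. Apply Lemma 2 to both configurations with $\zeta=1/16$. We obtain mixtures over $\mathcal P(\varepsilon)$ and $\mathcal P(\varepsilon')$ at distance at most $1/4$, with constant policy values $\psi$ and $\psi'=\psi-\theta$.

Suppose an estimator has errors at most $r$ and $r'$ under the two profiles, with $r+r'<\theta$. The event $|\hat\psi-\psi|\le r$ then has probability at least $3/4$ under the first mixture and at most $1/4$ under the second. This is a contradiction. Thus
$$r+r'\ge\theta=cL(\varepsilon,\varepsilon').$$
This proves Thm. 3(2), and the last assertion of that theorem follows from the last item of Lemma 2. Taking $\varepsilon'=\varepsilon$ proves the lower bound in Thm. 2, since $L(\varepsilon,\varepsilon)=2L(\varepsilon)$. ∎

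### B.4 Proof for Corollary 1 and Corollary 2

If two patterns share an unbiased path, their pairwise distance is at most $2(m+1)n^{-1/2}$. Otherwise it is at least $1$. Cor. 1 follows from Thm. 3.

Let $\varepsilon_F$ be the profile in which the datasets in $F$ are unreliable. All their edges have length at least $1$, so
$$\min\{1,2L_{-(F\cup F')}(\varepsilon)\}\le L(\varepsilon_F,\varepsilon_{F'})\le\min\{6,2L_{-(F\cup F')}(\varepsilon)\}.$$
The unions of two sets of size at most $q$ are exactly the sets of size at most $2q$. Apply Thm. 3 with constant $\Phi$. ∎

### B.5 Proof for Theorem 1 and Theorem 4

Call $(i,i,i+1)$, for $1\le i\le m$, *step $i$*. Its length is $i\,a_i(b_i+b_{i+1})+n^{-1/2}$. Every other edge of dataset $j$ has length at least $a_j+n^{-1/2}$. The edges $(j,0,k)$ have length at most $ma_j+n^{-1/2}$.

**Part 1.** A simple path from $0$ to $m+1$ starts with a data edge that is not a step. Let its last such edge belong to dataset $j$. After that edge, the path is at a vertex no larger than $j+1$. The remainder consists of steps and possibly a final model edge from a vertex $k$. Put $k=m+1$ if there is no model edge. The path must contain every step $i$ with $j<i<k$, so its length is at least the expression in (1).

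Conversely, the edge $(j,0,\min\{k,j+1\})$, followed by those steps and the model edge at $k$ if $k\le m$, attains that expression up to a constant. Thm. 2 gives (1).

The choices $(j,k)=(0,1)$, $(m,m+1)$ and $(0,m+1)$ give OM, PW and DML, once the redrawn treatment is averaged out. This averaging preserves the means and bounds used in Lemma 1. For $m=2$, every other choice is at least half the smallest of these three expressions, because all errors are at most $1$. This proves Thm. 1.

**Part 2.** The DML path has length $O(G(\varepsilon))$. For the lower bound, fix $1\le i\le m$ and consider the pair $(\varepsilon,\varepsilon^{(i)})$. An edge leaving $\{0,\dots,i\}$ is one of the following:

- step $i$, with summed length at least $a_i(b_i+b_{i+1})$;
- another edge of dataset $i$, with summed length at least $a_i$;
- an edge of a later dataset or a model edge, with length at least $1$ under $\varepsilon^{(i)}$.

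Thus $L(\varepsilon,\varepsilon^{(i)})\ge a_i(b_i+b_{i+1})/2$. Thm. 3 gives
$$r+Bn^{-1/2}\ge c\max_i a_i(b_i+b_{i+1}).$$
Part 1 gives $r\ge cn^{-1/2}$. Together these imply $(1+B)r\ge cG(\varepsilon)$.

**Bounds on cumulative weights.** For the upper bounds, replace the first statistic of the path by $\mathbb E_{\mathcal D^j}[\hat\omega_j\hat\mu_{\min\{k,j+1\}}]$, whose bias is at most $a_j$. By the argument for (2), step $i$ has bias at most $a_i(b_i+b_{i+1})$.

For the lower bounds, the new class contains the staged class with each $a_i$ divided by $m(1+\kappa)^m$. This rescaling changes all lengths by at most a constant factor. ∎

### B.6 Proof for Theorem 5

For the upper bound, compute the statistics of B.5 in the cohort. Use $\hat\omega_j\check\mu_{\min\{k,j+1\}}$ for the first statistic, with $\hat\omega_0=1$, and $\hat\omega_i(\check\mu_{i+1}-\hat\mu_i)$ for step $i$. The bias bounds are unchanged. The union bound in Lemma 1 does not require the statistics to be independent.

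Tilting the reference law of $W_0$ by $1+cn^{-1/2}t_0$ changes $\psi$ by $cn^{-1/2}$ and changes none of the nuisances. The sample divergence is $O(c^2)$. This gives the lower bound of order $n^{-1/2}$.

For the other term, apply B.3 with $\varepsilon'=\varepsilon$ to a staged design. Take all its reference source mechanisms equal to the $\bar K_j$, and multiply the $a_i$ by a sufficiently small constant. If the datasets are small, then $L(\varepsilon)=O(n^{-1/2})$ and we are done. Otherwise all of them are large, and the two configurations have $x=x'$.

For either configuration and any key, put
$$R_0=1,\qquad R_i=F_{i,i}\Big/\prod_{j<i}k_j.$$
Define a cohort as follows. While $\pi$ has been followed, perturb the covariate and outcome laws by $k_j$, and follow $\pi$ at stage $i$ with probability
$$p_i=\bar p_i\,R_i/R_{i-1}.$$
Conditional on a first deviation, generate the deviating treatment and all later variables as in the reference cohort.

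The function $R_i$ depends only on variables preceding $X_i$. Our rescaling ensures that $0<p_i<1$ and $|R_i-1|\le a_i$. Since $\hat\omega_i=R_i\omega_i$, and the target law is the one constructed in Lemma 2, this cohort satisfies the required bounds.

Because $a_{i,i}=0$, we have $k_i^i=k_i$. Relative to the reference cohort, the likelihood ratio of a trajectory that never deviates is therefore $F_{m,m+1}$. For a trajectory that first deviates at stage $i$, it is
$$\frac{F_{i-1,i}-\bar p_iF_{i,i}}{1-\bar p_i}.$$
By (8), the key averages of these expressions depend only on $x$. The two mixture densities thus agree whenever there is no collision. The likelihood ratios are bounded, so collisions have probability $O(n^2/N)$. Taking $N$ large and repeating the testing argument of B.3 completes the proof. ∎
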